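\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\K{{\mathbb K}}
\def\F{{\mathcal F}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[A sharp threshold for generic phase retrieval]{A sharp threshold for generic phase retrieval of complex and vector-valued functions in shift-invariant spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\phi$ be a real, continuous, compactly supported function on $\R^s$ whose integer shifts have no common zero. We prove that a generic $\R^d$-valued function in the shift-invariant space generated by $\phi$ is determined by its pointwise norm, up to an orthogonal matrix, if and only if $d<r(\phi)$. Here $r(\phi)$ is the rank of an explicit matrix, and the reconstruction is given by local rational formulas. In particular, generic complex functions are determined up to a unimodular constant and conjugation in all these spaces, except for the univariate spaces of hat type. For complex generators satisfying the same assumptions, a conjugation symmetry of the space is the only obstruction to generic phase retrieval. These results follow from a necessary and sufficient condition for generic phase retrieval from any shift-invariant family of real or complex filters of bounded length. We also find the exact range of dimensions in which generic vector fields are determined by their absolute and relative magnitudes, on all connected Cayley graphs of $\Z^s$ of finite degree and on circulant graphs of large prime order.
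\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval in a shift-invariant space asks whether a function $f=\sum_k c(k)\phi(\cdot-k)$ can be recovered from its magnitudes. For real scalar functions and a compactly supported generator $\phi$, the answer is known. The function is determined up to a sign exactly when it is not the sum of two nonzero functions in the space with zero product, and samples of finite density then suffice \cite{CCSW,CJS}.

Chen, Cheng and Sun \cite{CCS} posed the problem for complex, quaternion and vector-valued functions, where the trivial ambiguity is an orthogonal transformation of the values. They characterized uniqueness by the absence of certain decompositions $f=u+v$. They made this criterion explicit for one shift-invariant space, generated by the hat function, and there almost no complex function is determined \cite[Proposition 2.9]{CCS}. Later papers give characterizations and sampling theorems for complex functions, using spanning or Haar-type conditions on the generator, particular analytic generators, or additional measurements of derivatives and differences \cite{CC,CW,CWX,LLW,LS}. To our knowledge, they leave open a basic question: for which generators $\phi$ and dimensions $d$ is a typical $\R^d$-valued function determined by its norm?

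In finite dimensions, almost everywhere phase retrieval from \emph{generic} measurements is governed by a parameter count \cite{BCE,FMNW,HRWX,Xu}. For prescribed measurements such a count can be misleading. Indeed, the vector-valued problem contains the generic global rigidity problem for graphs, which requires connectivity conditions already in the plane \cite{JJ}.

The main result of this paper, Theorem \ref{main.thm}, is that shift invariance makes the count exact. Suppose that the squared magnitudes of the filter outputs contain $r$ linearly independent quadratic forms per lattice point, and that the signal has $D$ real unknowns per lattice point. Apart from two evident symmetries, generic signals are determined if and only if $r>D$. The filters have bounded length and are otherwise arbitrary. We assume no linear independence of shifts, causality, decay or reference signal.

In the first part of the paper we apply this to shift-invariant spaces. For continuous compactly supported generators whose shifts have no common zero, it answers the question above. It also shows that, among real generators, the negative example in \cite{CCS} represents the only kind of space in which generic conjugate phase retrieval fails.

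In the second part we state the general theorem and consider vector fields on graphs. The sufficient condition in \cite[Theorem 3.10]{CCS} requires each vertex to lie in a complete subgraph of order $d+1$. We show that on a connected Cayley graph of $\Z^s$ only the degree matters for generic fields. For example, the grid $\Z^s$ has no triangles, yet generic $\R^d$-valued fields on it are determined exactly when $d\le s$.

Our proof orders the unknowns and counts the increments of a rank function in a closure of the measurements. This idea comes from Vill\'anyi's work on highly connected graphs \cite{Vil}; see also \cite{LNPR}. We use it with transcendence degrees and translation-invariant orders. A Galois argument then turns algebraic dependence into rational reconstruction formulas, and shift invariance spreads these formulas over the lattice.

Section \ref{sis.sec} contains the results on shift-invariant spaces, and Section \ref{filter.sec} those on general filters and on graphs. The proofs are given in Section \ref{proofs.sec}.

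\section{Phase retrieval in shift-invariant spaces}\label{sis.sec}

Let $\K$ be $\R$ or $\C$. A \emph{signal} is an arbitrary sequence $c:\Z^s\to\K^d$. A property holds for \emph{generic} $c$ if there are countably many nonzero real polynomials, each in finitely many real coordinates of $c$, such that the property holds whenever none of them vanishes at $c$. Such a property holds almost surely for every random signal whose finite-dimensional distributions have densities. It also holds on a residual subset of $\ell^2$.

Throughout this section, $\phi:\R^s\to\K$ satisfies
\begin{equation}\label{phi.eq}
\phi\text{ is continuous and compactly supported, and }\sum_{k\in\Z^s}|\phi(x-k)|>0\text{ for all }x.
\end{equation}
Set
$$S(\phi;\K^d)=\Big\{\sum_{k\in\Z^s}c(k)\phi(\cdot-k):\ c(k)\in\K^d\Big\}.$$
Genericity of a function refers to its coefficients. We call $f\in S(\phi;\K^d)$ \emph{phase retrievable} if every $g\in S(\phi;\K^d)$ with $\|g(x)\|=\|f(x)\|$ for all $x$ equals $Uf$, where $U$ is orthogonal if $\K=\R$ and unitary if $\K=\C$. Define the integer
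\begin{equation}\label{rphi.eq}
r(\phi)=\max_{\xi\in\R^s}\ \dim\spn_\C\Big\{\sum_{k\in\Z^s}\phi(\cdot-k)\overline{\phi(\cdot-k-l)}\,e^{ik\cdot\xi}:\ l\in\Z^s\Big\}.
\end{equation}
Only finitely many $l$ contribute. The three theorems below are proved in Section \ref{sis.pf}.

\subsection{Vector-valued functions}

\begin{thm}\label{sis.thm}
Let $\phi$ be real and satisfy \eqref{phi.eq}. Generic functions in $S(\phi;\R^d)$ are phase retrievable if and only if $d<r(\phi)$.

If $d<r(\phi)$, then for any $x,y\in\R^s$ the inner product $\langle f(x),f(y)\rangle$ is a rational function of finitely many values of $\|f\|^2$. Moreover, there is a finite set $X$ such that a generic $f$ is determined, up to an orthogonal matrix, by its norms on $X+\Z^s$. If $d>r(\phi)$, then generic functions are not phase retrievable.
\end{thm}

Let $B_N$ be the cardinal B-spline of order $N\ge2$, supported on $[0,N]$. The following corollary is proved in Section \ref{spline.pf}.

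\begin{cor}\label{spline.cor}
\begin{itemize}
\item[(i)] Generic functions in $S(B_{N_1}\otimes\cdots\otimes B_{N_s};\R^d)$ are phase retrievable if and only if $d<N_1\cdots N_s$.
\item[(ii)] Let $d<N$, and let $X\subset(0,1)$ be any nonempty finite set. Generic functions in $S(B_N;\R^d)$ are determined, up to an orthogonal matrix, by their norms on $X+\Z$ if and only if $\#X\ge d+1$.
\end{itemize}
\end{cor}

\subsection{Complex and quaternion functions}

For a real generator, complex and quaternion conjugate phase retrieval in the sense of \cite{CCS} are the cases $d=2$ and $d=4$ of Theorem \ref{sis.thm}. They hold generically if and only if $r(\phi)\ge3$ and $r(\phi)\ge5$, respectively. In the complex case we can list all exceptions. We say that $\phi$ is of \emph{hat type} if $s=1$ and $S(\phi;\R)=S(\psi;\R)$ for a real, continuous, compactly supported $\psi$ with $\psi\,\psi(\cdot-k)=0$ for all $|k|\ge2$.

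\begin{thm}\label{conj.thm}
Let $\phi$ be real and satisfy \eqref{phi.eq}. If $\phi$ is not of hat type, then a generic complex function $f=\sum_kc(k)\phi(\cdot-k)$ is determined by $|f|$ up to a unimodular constant and conjugation. If $\phi$ is of hat type, then a generic $f$ is not so determined.
\end{thm}

For a complex generator, conjugation is no longer a trivial ambiguity. The next theorem says that it is the only possible obstruction.

\begin{thm}\label{complex.thm}
Let $\phi$ be complex-valued and satisfy \eqref{phi.eq}. If the space $u\,S(\phi;\C)$ is closed under conjugation for some unimodular function $u$ on $\R^s$, then generic functions in $S(\phi;\C)$ are not phase retrievable. Otherwise, a generic $f\in S(\phi;\C)$ is determined by $|f|$ up to a unimodular constant.
\end{thm}

\section{Phase retrieval from shift-invariant measurements}\label{filter.sec}

\subsection{The threshold}

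Let $A$ be the space of finitely supported sequences $a:\Z^s\to\K$. Write
$$a[c]=\sum_ka(k)c(k)\in\K^d\qquad\text{and}\qquad T^na=a(\cdot-n).$$
A \emph{filter family} is a nonempty set $\Phi\subset A\setminus\{0\}$ that is invariant under all shifts $T^n$ and whose members have supports of uniformly bounded diameter. A signal $c$ is \emph{phase retrievable} if, whenever $\|a[c']\|=\|a[c]\|$ for all $a\in\Phi$, there is one orthogonal ($\K=\R$) or unitary ($\K=\C$) matrix $U$ with $a[c']=Ua[c]$ for all $a\in\Phi$. When $\Phi$ spans $A$, this says that $c'=Uc$.

The \emph{rank} of $\Phi$ is
\begin{equation}\label{rank.eq}
r(\Phi)=\max_{\xi\in\R^s}\ \rank\Big(\sum_ka(k)\overline{a(k+l)}\,e^{ik\cdot\xi}\Big)_{a\in\Phi,\ l\in\Z^s}.
\end{equation}
Shifts of one filter give proportional rows, so $r(\Phi)\le J$ if $\Phi$ consists of the shifts of $J$ filters.

Two symmetries can prevent phase retrieval regardless of the rank. We call $\Phi$ \emph{separable} if it is the union of two nonempty sets whose $\K$-spans meet only in $0$. When $\K=\C$, we call $\Phi$ \emph{essentially real} if there are unimodular numbers $u_a$ such that $R=\spn_\R\{u_aa:a\in\Phi\}$ satisfies $R\cap iR=\{0\}$. We call $\Phi$ \emph{degenerate} if it is separable, or if $\K=\C$ and it is essentially real.

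\begin{thm}\label{main.thm}
Let $\Phi$ be a filter family, let $r=r(\Phi)$, and let $D=\dim_\R\K^d$. Generic signals $c:\Z^s\to\K^d$ are phase retrievable if and only if $\Phi$ is nondegenerate and $r>D$. More precisely:
\begin{itemize}
\item[(i)] Suppose that $\Phi$ is nondegenerate and $r>D$. Then for all $a,b\in\spn_\K\Phi$, the inner product of $a[c]$ and $b[c]$ is a rational function of finitely many squared magnitudes. There is a nonzero polynomial $\Delta$ such that every $c$ with
\begin{equation}\label{delta.eq}
\Delta(c(\cdot+n))\ne0\quad\text{for all }n\in\Z^s
\end{equation}
is phase retrievable. Only the magnitudes given by the shifts of finitely many filters are needed for this.
\item[(ii)] If $\Phi$ is degenerate or $r<D$, then generic signals are not phase retrievable.
\item[(iii)] If $r=D$, then for any countable family of nonzero polynomials there is a signal at which none of them vanishes and which is not phase retrievable.
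\end{itemize}
\end{thm}

The proof occupies Sections \ref{prelim.pf}--\ref{neg.pf}. The formulas in (i) commute with shifts, so the same finite computation is performed at every position. Part (iii) shows that no such formulas exist when $r=D$. The signals constructed there may be unbounded, and we do not decide the case $r=D$ for a prescribed distribution, such as independent standard Gaussian coefficients.

\subsection{Vector fields on graphs}

Following \cite{CCS}, we observe an $\R^d$-valued field $f$ on a graph through the magnitudes $\|f(k)\|$ at vertices and $\|f(k)-f(l)\|$ along edges. The two results below are proved in Section \ref{graph.pf}.

\begin{cor}\label{cayley.cor}
Consider a connected Cayley graph of $\Z^s$ of degree $2m$.
\begin{itemize}
\item[(i)] Generic $\R^d$-valued fields are determined by their absolute and relative magnitudes, up to an orthogonal matrix, if and only if $d\le m$.
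\item[(ii)] They are determined by their relative magnitudes alone, up to an isometry of $\R^d$, if and only if $d\le m-1$.
\end{itemize}
\end{cor}

By \eqref{delta.eq}, the positive statements also hold on the quotients of the graph by $L\Z^s$ for all large $L$. On cyclic groups of prime order, one more dimension is gained.

\begin{thm}\label{circ.thm}
Consider a circulant graph of odd prime order $p$ and degree $2m\ge2$. If $d\le m+1$, then generic $\R^d$-valued fields are determined by their absolute and relative magnitudes, up to an orthogonal matrix. If $d\ge m+2$ and $p>\binom{m+2}{2}$, then generic fields are not so determined.
\end{thm}

A finite graph is generically globally rigid in $\R^{m}$ if and only if its cone is generically globally rigid in $\R^{m+1}$ \cite{CoW}. Hence the circulant graphs in Theorem \ref{circ.thm} are generically globally rigid in $\R^m$. For comparison, the best possible degree bound for general connected vertex-transitive graphs is $m(m+1)$ \cite{ElS}.

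\section{Proofs}\label{proofs.sec}

\subsection{Leading columns}\label{prelim.pf}

We regard $\K^d$ as $\R^D$, with inner product $\langle v,w\rangle=\Re\sum_jv_j\bar w_j$. For $a,b\in A$, let
$$G(a,b)=\langle a[c],b[c]\rangle,$$
viewed as a polynomial in the real coordinates of $c$. A signal is the same thing as a $\K$-linear map $A\to\K^d$. Thus every $\K$-linear map from a subspace of $A$ to $\K^d$ extends to a signal.

\begin{lem}\label{generic.lem}
If $b_1,\dots,b_q\in A$ are linearly independent over $\R$ and $q\le D$, then $\det(G(b_i,b_j))$ is a nonzero polynomial.
\end{lem}

\begin{proof}
We may assume that $q=D$. We need a $\K$-linear map to $\K^d$ that is injective on $B=\spn_\R\{b_j\}$. This is clear for $\K=\R$. For $\K=\C$, regard $B$ as a subspace of $\C^N$, where necessarily $N\ge d$. If $N>d$, the complex lines meeting $B\setminus\{0\}$ form a set of real dimension at most $2d-1<2(N-1)$. So some complex line meets $B$ only in $0$. Take the quotient by this line, and repeat until $N=d$.
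\end{proof}

A \emph{form} is a polynomial $Q=\sum_{k,l}Q(k,l)\sum_jc_j(k)\overline{c_j(l)}$ with a finitely supported Hermitian matrix $(Q(k,l))$ over $\K$. It is \emph{supported in} $W\subset\Z^s$ if its matrix vanishes outside $W\times W$. Let
$$M=\spn_\R\{G(a,a):a\in\Phi\},$$
and let $M_W$ be the space of forms in $M$ supported in $W$.

Let $\prec$ be a translation-invariant total order on $\Z^s$, for instance the lexicographic order. The \emph{top} of a nonzero $a\in A$ is the largest point of its support. Elements with distinct tops are linearly independent. If $Q$ is supported in $\{k\preceq n\}$, its \emph{leading column at} $n$ is $Q(\cdot,n)\in A$. Write this column as $\gamma\delta_n+\ell$, with $\gamma\in\R$ and $\ell$ supported in $\{k\prec n\}$. Then
\begin{equation}\label{split.eq}
Q=\gamma\|c(n)\|^2+2\langle c(n),\ell[c]\rangle+\text{a form supported in }\{k\prec n\}.
\end{equation}
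If $a$ and $b$ are supported in $\{k\preceq n\}$, then
\begin{equation}\label{col.eq}
\text{the leading column of }2G(a,b)\text{ at }n\text{ is }\ \overline{b(n)}\,a+\overline{a(n)}\,b.
\end{equation}
Let $V(M)$ be the real space of leading columns at $0$ of the forms in $M$ supported in $\{k\preceq0\}$. By \eqref{col.eq}, it contains $a/a(0)$ for every $a\in\Phi$ with top $0$.

\begin{lem}\label{rank.lem}
For every translation-invariant total order, $\dim V(M)=r$. For every finite $W$ we have $\dim M_W\le r\,\#W$. Moreover, $\dim M_W/\#W\to r$ along any sequence of finite sets with $\#((W+k)\setminus W)=o(\#W)$ for each $k\in\Z^s$.
\end{lem}

\begin{proof}
The matrices in $M$ have bounded bandwidth, so $v=\dim V(M)$ is finite. Add the points of $W$ in increasing order. Each point $n$ raises $\dim M_W$ by the dimension of a space of leading columns at $n$, and hence by at most $v$. The increase equals $v$ if $n+S\subset W$, where $S$ is a finite set supporting forms that realize a basis of $V(M)$. So both assertions on $M_W$ hold with $v$ in place of $r$.

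Identify a matrix $Q$ with the vector of Laurent polynomials $(\sum_kQ(k,k+l)z^k)_l$. The complex span of $M$ is then the module generated by the rows in \eqref{rank.eq}, and this module has rank $r$. The shifts of $r$ independent rows give $\dim M_W\ge r\,\#W-o(\#W)$ for large cubes. Projection onto $r$ suitable coordinates $l$ is injective on the module, which gives $\dim M_W\le r\,\#W$. Hence $v=r$.
\end{proof}

\subsection{Proof of Theorem \ref{main.thm}(i)}\label{pos.pf}

Assume that $r>D$, and fix an order $\prec$. Inside the field of real rational functions of the coordinates of $c$, let $\F$ be the subfield generated over $\R$ by the polynomials $G(a,a)$, $a\in\Phi$. It is invariant under shifts.

Call a real subspace $B\subset A$ \emph{determined} if $G(a,b)\in\F$ for all $a,b\in B$. Shifts and unimodular multiples of determined subspaces are determined. Our aim is to show that $\spn_\K\Phi$ is determined.

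Let $V_n$ be the real space of leading columns at $n$ of \emph{all} forms that belong to $\F$ and are supported in $\{k\preceq n\}$. Then $V_n=T^nV_0$ and $V_0\supset V(M)$. In particular, $\dim V_0\ge D+1$.

\begin{lem}\label{key.lem}
The space $V_0$ is determined.
\end{lem}

\begin{proof}
Choose $v_0\in V_0$ with $v_0(0)=1$, and $\R$-linearly independent $\ell_1,\dots,\ell_D\in V_0$ that vanish at $0$. Any given element of $V_0$ lies in the real span of such a system. By polarization, it suffices to show that this span is determined.

Let $Q_0,\dots,Q_D\in\F$ be forms with these leading columns, all supported in a finite set $S$ whose largest element is $0$. Let $\mathcal P$ be the field of real rational functions of the coordinates of $c(k)$, $k\prec0$. Put $x=v_0[c]$. By \eqref{split.eq},
\begin{equation}\label{system.eq}
Q_0=\|x\|^2+R_0,\qquad Q_j=2\langle x,\ell_j[c]\rangle+R_j\quad(1\le j\le D),
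\end{equation}
with $R_0,\dots,R_D\in\mathcal P$. By Lemma \ref{generic.lem}, the matrix $\Gamma=(G(\ell_i,\ell_j))$ is invertible over $\mathcal P$. So $\mathbf Q=(Q_1,\dots,Q_D)^T$ is an invertible affine function of $c(0)$ over $\mathcal P$, and its entries are algebraically independent over $\mathcal P$. Put $\mathbf R=(R_1,\dots,R_D)^T$. Eliminating $x$ from \eqref{system.eq} gives
\begin{equation}\label{P.eq}
Q_0=P(\mathbf Q),\qquad P(Y)=R_0+\tfrac14(Y-\mathbf R)^T\Gamma^{-1}(Y-\mathbf R)\in\mathcal P[Y].
\end{equation}
We show in three steps that the coefficients of $P$ belong to $\F$.

\smallskip
\emph{Step 1: there is a subfield $E\subset\F\cap\mathcal P$ such that $Q_0$ is algebraic over $E(\mathbf Q)$.}
For a cube $W$, let $W^\circ=\{n:n+S\subset W\}$. Take $W$ so large that $(D+1)\#W^\circ>D\,\#W$. Starting from $\R$, adjoin the shifts by $n$ of $Q_0,\dots,Q_D$, for $n\in W^\circ$ in increasing order. All these polynomials involve only $D\,\#W$ variables. So at some $n$ the transcendence degree increases by at most $D$. After a shift, we may assume that $n=0$. Let $E$ be the field obtained just before this step. Then $E\subset\F\cap\mathcal P$, and $Q_0,\dots,Q_D$ are algebraically dependent over $E$. Since $Q_1,\dots,Q_D$ are independent over $E$, the claim follows.

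\smallskip
\emph{Step 2: the coefficients of $P$ are algebraic over $E$.}
Suppose that a coefficient $\theta$ is transcendental over $E$. In characteristic zero there is a derivation $\partial$ of $\mathcal P$ with $\partial E=0$ and $\partial\theta=1$. Extend it to $\mathcal P(\mathbf Q)$ by $\partial\mathbf Q=0$. It vanishes on every element algebraic over $E(\mathbf Q)$. Hence $0=\partial Q_0=(\partial P)(\mathbf Q)$, where $\partial$ acts on the coefficients of $P$. As $\partial P\ne0$, this contradicts the independence of $\mathbf Q$ over $\mathcal P$.

\smallskip
\emph{Step 3: the coefficients of $P$ lie in $E(\mathbf Q,Q_0)\subset\F$.}
Let $E'$ be a finite Galois extension of $E$ containing them. Then $E'(\mathbf Q)$ is Galois over $E(\mathbf Q)$, with the same group acting on coefficients. An element of this group that fixes $Q_0=P(\mathbf Q)$ fixes each coefficient of $P$. The claim follows from the Galois correspondence.

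\smallskip
The quadratic, linear and constant coefficients in \eqref{P.eq} now show in turn that $\Gamma$, $\mathbf R$ and $R_0$ have entries in $\F$. By \eqref{system.eq}, $G(v_0,v_0)$ and $G(v_0,\ell_j)$ also belong to $\F$.
\end{proof}

\begin{lem}\label{glue.lem}
If $B$ and $B'$ are determined and $\dim_\R(B\cap B')\ge D$, then $B+B'$ is determined.
\end{lem}

\begin{proof}
Take independent $b_1,\dots,b_D\in B\cap B'$, and let $\Gamma=(G(b_i,b_j))$. The vectors $b_j[c]$ generically form a basis of $\R^D$. Hence, for $a\in B$ and $a'\in B'$,
$$G(a,a')=\sum_{i,j}G(a,b_i)(\Gamma^{-1})_{ij}G(b_j,a')\in\F.\qedhere$$
\end{proof}

\begin{lem}\label{top.lem}
Let $B$ be a determined subspace whose elements have a largest top $n$, and let $\Lambda=\{b(n):b\in B\}$.
\begin{itemize}
\item[(a)] If $\Lambda$ is a real line, then $uB\subset V_n$ for some unimodular $u\in\K$.
\item[(b)] If $\K=\C$ and $\Lambda=\C$, then $\spn_\C B$ is determined and is contained in $\spn_\C V_n$.
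\end{itemize}
\end{lem}

\begin{proof}
(a) After multiplying $B$ by a unimodular number, we have $\Lambda=\R$. Take $a\in B$ with $a(n)=1$. By \eqref{col.eq}, $V_n$ contains $a$, and it contains $b(n)a+b$ for each $b\in B$. So $B\subset V_n$.

(b) Take $a,b\in B$ with $a(n)=1$ and $b(n)=i$, and let $B_0=\{y\in B:y(n)=0\}$. Apply \eqref{col.eq} to the pairs $(a,a)$, $(b,b)$, $(a,b)$, $(a,y)$ and $(b,y)$ with $y\in B_0$. It follows that $V_n$ contains
$$a,\qquad -ib,\qquad b-ia,\qquad y,\qquad -iy.$$
It therefore also contains $-i(b-ia)=-ib-a$. Thus $V_n\supset\R a+Z$, where $Z$ is the complex span of $B_0$ and $b-ia$. By Lemma \ref{key.lem}, $\R a+Z$ is determined. Now $\spn_\C B=\C a+Z$, and this space is determined because $G(ia,ia)=G(a,a)$, $G(ia,a)=0$ and $G(ia,z)=G(a,-iz)$ for $z\in Z$.
\end{proof}

Let $C_n$ be the sum of all determined subspaces containing $V_n$. By Lemmas \ref{key.lem} and \ref{glue.lem}, $C_n$ is determined, and it contains every determined subspace that meets it in dimension at least $D$. The same is true of its unimodular multiples. Clearly $C_n=T^nC_0$. We distinguish two cases:
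$$\text{Case I: $C_0$ is a $\K$-subspace;}\qquad\text{Case II: $\K=\C$ and $iC_0\ne C_0$.}$$

\begin{lem}\label{spread.lem}
If $n$ is the top of an element of $C_0$, then $C_n=uC_0$ for some unimodular $u$. In Case II, the values at $n$ of the elements of $C_0$ with top $n$ lie on one real line through $0$.
\end{lem}

\begin{proof}
First let $B\subset C_0$ be a real subspace of dimension at least $D$ with a largest top $n$. In Case I, Lemma \ref{top.lem} gives $B\subset\spn_\K V_n\subset C_n$, so $C_n=C_0$.

In Case II, alternative (b) of Lemma \ref{top.lem} cannot occur. It would give $\spn_\C B\subset C_0$, hence $B\subset C_0\cap iC_0$, and so $iC_0=C_0$. Therefore (a) holds, and $uB\subset C_n\cap uC_0$ gives $C_n=uC_0$.

It remains to show that, for each top $n$ occurring in $C_0$, the elements of $C_0$ supported in $\{k\preceq n\}$ form a space of dimension at least $D$. Since $\dim V_0\ge D+1$ and values at $0$ are real, $V_0$ has a $D$-dimensional subspace of elements vanishing at $0$. Its largest top is some $t\prec0$. By what we just proved, $T^tC_0=u_0C_0$ for a unimodular $u_0$. If $b\in C_0$ has top $n$, then the elements $(\bar u_0T^t)^jb$, $j\ge0$, lie in $C_0$ and have the distinct tops $n+jt\preceq n$. So the space in question is infinite-dimensional.
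\end{proof}

Put $\widehat C_n=\spn_\K C_n$. The same tops occur in $\widehat C_n$ and in $C_n$. This is trivial in Case I. In Case II, Lemma \ref{spread.lem} shows that the leading terms of $x$ and $iy$ cannot cancel for $x,y\in C_n$. In that case we also obtain $C_n\cap iC_n=\{0\}$.

By Lemma \ref{spread.lem}, if $n'$ is a top occurring in $\widehat C_n$, then $\widehat C_{n'}=\widehat C_n$. So distinct spaces among the $\widehat C_n$ have disjoint sets of tops, and their sum is direct. A filter $a\in\Phi$ with top $n$ satisfies $a/a(n)\in V_n\subset C_n$, and every $n$ is the top of some filter. As $\Phi$ is not separable, all the spaces $\widehat C_n$ coincide.

In Case II, every $n$ is then a top occurring in $C_0$. By Lemma \ref{spread.lem}, every filter has a unimodular multiple in $C_0$. This makes $\Phi$ essentially real, which is excluded. So Case I holds, and $I=\spn_\K\Phi\subset C_0$ is determined. This proves the first assertion of (i). For $\K=\C$, the imaginary part of the Hermitian inner product is $G(a,ib)$.

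Finally we construct $\Delta$. The space $I$ is an ideal in the Noetherian ring $A$ of Laurent polynomials. Choose a finite-dimensional $\K$-subspace $B\subset I$ that contains generators of this ideal, $D$ independent elements $b_1,\dots,b_D$, and the shifts of the $b_j$ by the unit vectors $e_1,\dots,e_s$. For each pair $x,y$ from a real basis of $B$, there is a polynomial identity
$$q_{x,y}\,G(x,y)=p_{x,y}.$$
Here $p_{x,y}$ and $q_{x,y}$ are polynomials in finitely many squared magnitudes, and $q_{x,y}$ is nonzero as a polynomial in $c$. Set
$$\Delta=\det(G(b_i,b_j))\prod_{x,y}q_{x,y}.$$

Let $c$ satisfy \eqref{delta.eq}. Suppose that $c'$ has the same magnitudes as $c$ for all shifts of the filters occurring in these identities. Then for each $n$, the signals $c$ and $c'$ give the same inner products on $T^nB$. Hence there is a unique orthogonal map $U_n$ of $\R^D$ with $x[c']=U_nx[c]$ for all $x\in T^nB$. It is $\K$-linear because $B$ is a $\K$-subspace. The maps $U_n$ and $U_{n+e_i}$ agree on the basis $(T^{n+e_i}b_j)[c]$, $1\le j\le D$. So $U_n$ does not depend on $n$. The spaces $T^nB$ span $I$, and (i) is proved. \qed

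\subsection{Proof of Theorem \ref{main.thm}(ii) and (iii)}\label{neg.pf}

\emph{Degenerate families.} Suppose that $\Phi=\Phi_1\cup\Phi_2$ is a separation. There is a signal $c'$ with $a[c']=a[c]$ on $\Phi_1$ and $a[c']=-a[c]$ on $\Phi_2$. For $a\in\Phi_1$ and $b\in\Phi_2$, this changes the sign of $G(a,b)$, which is generically nonzero.

Suppose next that $\Phi$ is essentially real. The map $x+iy\mapsto\overline{x[c]}+i\,\overline{y[c]}$ is complex linear on $R\oplus iR$. It extends to a signal $c'$ with
\begin{equation}\label{conj.eq}
u_aa[c']=\overline{u_aa[c]}\quad\text{for all }a\in\Phi.
\end{equation}
For two distinct shifts $a,b$ of a filter, this changes the sign of $G(u_aa,iu_bb)$, which is generically nonzero. In both cases, generic signals are not phase retrievable.

\smallskip
\emph{The case $r<D$.} Choose a cube $W$, and a cube $W'\supset W$ containing the support of every filter whose support meets $W$, such that $r\,\#W'<D\,\#W$. Fix $c$ outside $W$, and map $c|_W$ to the values of a basis of $M_{W'}$. By Lemma \ref{rank.lem}, this map has rank less than $D\,\#W$. For generic $c$ its rank is constant near $c|_W$. The constant rank theorem gives a signal $c'\ne c$ that equals $c$ outside $W$ and has the same magnitudes.

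Suppose that $a[c']=Ua[c]$ for all $a\in\Phi$. Apply Lemma \ref{generic.lem} to $D$ shifts of a filter whose supports avoid $W$. For generic $c$, it shows that $U$ is the identity. But a filter whose top is the smallest point of the support of $c'-c$ satisfies $a[c'-c]\ne0$. This contradiction completes the proof of (ii).

\smallskip
\emph{The case $r=D$.} Enumerate $\Z^s$ as $n_1,n_2,\dots$ with nondecreasing Euclidean norms, and let $W_j=\{n_1,\dots,n_j\}$. The point $n_j$ is the largest element of $W_j$ for some translation-invariant order: compare inner products with $n_j$, and break ties lexicographically.

Let $L_j$ be the space of leading columns at $n_j$ of forms in $M_{W_j}$. By Lemma \ref{rank.lem}, $L_j$ is contained in a $D$-dimensional space that has an element not vanishing at $n_j$. So the elements of $L_j$ that vanish at $n_j$ have a basis $\ell_1,\dots,\ell_q$ with $q\le D-1$. As in \eqref{system.eq}, the space $M_{W_j}$ is spanned modulo $M_{W_{j-1}}$ by forms
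\begin{equation}\label{step.eq}
Q_i=2\langle x,\ell_i[c]\rangle+R_i\quad(1\le i\le q),\qquad\text{and possibly}\quad Q_0=\|x\|^2+R_0.
\end{equation}
Here $x-c(n_j)$ and all $R_i$ depend only on $c|_{W_{j-1}}$.

Fix $D$ distinct shifts $a_1,\dots,a_D$ of a filter. Let $F\subset\R$ be a countable field containing the coefficients of the given polynomials, of $\det(G(a_i,a_k))$, and of the determinants $\det(G(\ell_i,\ell_k))$ for all $j$. Call a signal on $W_j$ \emph{free} if its real coordinates are algebraically independent over $F$. Almost every extension of a free signal from $W_{j-1}$ to $W_j$ is free. We construct free signals $c,c'$ on $W_j$ at which all forms in $M_{W_j}$ agree.

Since $\sum_{i\le j}\dim L_i=\dim M_{W_j}=Dj-o(j)$, we have $\dim L_j=D$ for infinitely many $j$. Start at such an index $j_0$, so large that $W_{j_0-1}$ supports $a_1,\dots,a_D$. At this index $q=D-1$ and $Q_0$ is present. Also $x=v_0[c]$, where $v_0\in L_{j_0}\subset\spn_\K\Phi$. Let $c'=c$ be free on $W_{j_0-1}$. Choose $x$ outside the hyperplane spanned by the vectors $\ell_i[c]$, and let $x'=v_0[c']$ be its reflection in that hyperplane. The forms \eqref{step.eq} then agree. For almost every $x$, both extensions are free.

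Now suppose that $c$ and $c'$ have been constructed on $W_{j-1}$, where $j>j_0$. They define two maps by \eqref{step.eq}, one in the variable $c(n_j)$ and the other in $c'(n_j)$. The vectors $\ell_i[c]$ are independent, and so are the vectors $\ell_i[c']$. If $Q_0$ is absent, both maps are affine surjections. If $Q_0$ is present, prescribe any values of $Q_1,\dots,Q_q$. As $q<D$, each map takes every sufficiently large value of $Q_0$ together with them, at a point where it is a submersion.

In both cases the two maps take a common value at points where they are submersions. Near this pair of points, the pairs with equal values form a manifold whose two projections to $\K^d$ are submersions. Almost every point of this manifold gives two free extensions. This completes the induction.

The resulting signals have the same magnitudes, and none of the given polynomials vanishes at $c$. If $a[c']=Ua[c]$ for all $a\in\Phi$, the filters $a_1,\dots,a_D$ force $U$ to be the identity. This contradicts $v_0[c']\ne v_0[c]$. \qed

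\subsection{Proofs of Theorems \ref{sis.thm}, \ref{conj.thm} and \ref{complex.thm}}\label{sis.pf}

Put $a_x=(\phi(x-k))_k$, so that $f(x)=a_x[c]$. By \eqref{phi.eq}, $\Phi=\{a_x:x\in\R^s\}$ is a filter family, and $r(\Phi)=r(\phi)$. The map $x\mapsto a_x$ is continuous, never vanishes, and locally takes values in a finite-dimensional space. A separation of $\Phi$ would therefore split $\R^s$ into two disjoint nonempty closed sets. So $\Phi$ is not separable, and Theorem \ref{sis.thm} follows from Theorem \ref{main.thm}.

\begin{lem}\label{two.lem}
Suppose that $r(\phi)\le2$. If $\K=\R$, then $\phi$ is of hat type. If $\K=\C$, then $\Phi$ is essentially real.
\end{lem}

\begin{proof}
The line $\K a_x$ depends continuously on $x$ and is not constant. So there are uncountably many such lines, and infinitely many of them share a top. After shifting and normalizing, we get infinitely many $v\in V(M)$ with $v(0)=1$ and $G(v,v)\in M$.

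Hence $\dim V(M)=2$, and these elements lie on a line $\{v_0+\tau w:\tau\in\R\}$, where $w$ has top $t\prec0$. Three values of $\tau$ give $G(w,w)\in M$. Put $\beta=w(t)$ and $b=\beta^{-1}T^{-t}w$. By \eqref{col.eq}, $b\in V(M)$, so $V(M)=\spn_\R\{b,\beta T^tb\}$. Therefore every filter is a scalar multiple of
\begin{equation}\label{twoterm.eq}
T^nb+\tau\beta\,T^{n+t}b\qquad\text{for some }n\in\Z^s,\ \tau\in\R.
\end{equation}
The shifts of $b$ are linearly independent over $\K$.

If $\K=\C$, choose unimodular numbers $u_n$ with $u_{n+t}=u_n\beta/|\beta|$. By \eqref{twoterm.eq}, every filter has a unimodular multiple in $\spn_\R\{u_nT^nb\}$. So $\Phi$ is essentially real.

If $\K=\R$, then \eqref{twoterm.eq} and nonseparability give $\Z^s=\Z t$. Thus $s=1$ and $t=\pm1$. Write $a_x=\sum_n\psi_n(x)T^nb$. As $a_{x+1}=Ta_x$, we have $\psi_n=\psi(\cdot-n)$ for $\psi=\psi_0$. This function is continuous and compactly supported. By \eqref{twoterm.eq}, $\psi\,\psi(\cdot-k)=0$ for $|k|\ge2$. The map $c\mapsto((T^nb)[c])_n$ is onto the space of all sequences, so $S(\phi;\R)=S(\psi;\R)$.
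\end{proof}

\begin{proof}[Proof of Theorem \ref{conj.thm}]
The orthogonal maps of $\C=\R^2$ are $z\mapsto uz$ and $z\mapsto u\bar z$ with $|u|=1$. If $\phi$ is not of hat type, then $r(\phi)\ge3$ by Lemma \ref{two.lem}, and Theorem \ref{sis.thm} applies.

If $\phi$ is of hat type, write $f=\sum_ne(n)\psi(\cdot-n)$. Let $\sigma$ be a linear reflection of $\R^2$ fixing $e(0)$. Replacing $e(n)$ by $\sigma e(n)$ for $n>0$ gives a function $g$ with $|g|=|f|$. Far to the left $g=f$, and far to the right $g=\sigma f$. By Lemma \ref{generic.lem}, the values of a generic $f$ span $\R^2$ on each of these half-lines. So $g$ is not of the form $Uf$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complex.thm}]
If $\Phi$ is essentially real, then \eqref{conj.eq} shows that $u\,S(\phi;\C)$ is closed under conjugation for $u(x)=u_{a_x}$.

Conversely, suppose that $u\,S(\phi;\C)$ is closed under conjugation, and let $R=\spn_\R\{u(x)a_x\}$. Elements of $R$ act as linear functionals on this space and are real on its real-valued members. These members span the space over $\C$, so $R\cap iR=\{0\}$.

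Thus such a function $u$ exists exactly when $\Phi$ is essentially real. In that case Theorem \ref{main.thm}(ii) applies. Otherwise $r(\phi)\ge3$ by Lemma \ref{two.lem}, and Theorem \ref{main.thm}(i) applies with $D=2$.
\end{proof}

\subsection{Proof of Corollary \ref{spline.cor}}\label{spline.pf}

We use the following observation here and in the next subsection. A minimal linearly dependent set of filters lies within one part of any separation.

For $x\in(0,1)$, the filter $a_x=(B_N(x-k))_k$ has support $\{1-N,\dots,0\}$. The corresponding shifts of $B_N$ restrict to a basis of the polynomials of degree less than $N$ on $(0,1)$. So the filters at any $N$ distinct points of $(0,1)$ are linearly independent. Let $\Phi_X=\{a_x:x\in X+\Z\}$. Lemma \ref{rank.lem} gives
\begin{equation}\label{rX.eq}
\min(\#X,N)\le r(\Phi_X)\le\#X.
\end{equation}
In \eqref{rank.eq} only the columns with $|l|<N$ are nonzero, and for real filters the columns $l$ and $-l$ are proportional. Hence $r(B_N)=N$. By \eqref{rphi.eq}, $r$ is multiplicative under tensor products. This proves (i).

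Necessity in (ii) follows from \eqref{rX.eq} and Theorem \ref{main.thm}. For sufficiency, we must check that $\Phi_X$ spans $A$ and is not separable when $\#X\ge2$. Take distinct $x,y\in X$. Let $t_1<\dots<t_{2N-2}$ be the points of $\{x,y\}+\Z$ in $(0,N-1)$. The Schoenberg--Whitney theorem \cite{deB} says that the collocation matrix $(B_N(t_i+N-j))_{i,j=1}^{2N-2}$ is invertible if $t_i\in(i-N,i)$ for all $i$. This holds because $t_i\in(\lceil i/2\rceil-1,\lceil i/2\rceil)$. So the shifts of $a_x$ and $a_y$ span $A$, and these two filters are coprime as Laurent polynomials.

By coprimality, the relation
$$\sum_ka_y(k)T^ka_x=\sum_ka_x(k)T^ka_y$$
is, up to a factor, the only one among the $2N$ filters $T^ka_x,T^ka_y$ with $1-N\le k\le0$. All its coefficients are nonzero, so these filters form a minimal dependent set. Consecutive shifts of this set overlap. Hence all shifts of $a_x$ and $a_y$ lie in one part of any separation. As $x$ and $y$ were arbitrary, $\Phi_X$ is not separable. \qed

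\subsection{Proofs of Corollary \ref{cayley.cor} and Theorem \ref{circ.thm}}\label{graph.pf}

\begin{proof}[Proof of Corollary \ref{cayley.cor}]
Let $\pm g_1,\dots,\pm g_m$ be the generators. In (ii), $\Phi$ consists of the shifts of the filters $\delta_0-\delta_{g_j}$. In (i) we add the shifts of $\delta_0$. Among these filters, only $\delta_0-\delta_{g_j}$ has a nonzero entry in column $l=g_j$ of \eqref{rank.eq}. So the rank is $m+1$ in (i) and $m$ in (ii).

In (i), an edge and its two endpoints give a minimal dependent set. The graph is connected, so $\Phi$ is not separable. In (ii) with $m\ge2$, adjacent edges in directions $\pm g_i$ and $\pm g_j$, $i\ne j$, lie on a four-cycle. This is a minimal dependent set, so again $\Phi$ is not separable. If $m=1$, then $r\le d$ for every $d$. In all cases Theorem \ref{main.thm} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{circ.thm}]
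We use the stress argument of Connelly \cite{Con}; see also \cite{GHT}. We also use the following analogue of Chebotar\"ev's theorem, due to Garcia, Karaali and Katz \cite{GKK}: for an odd prime $p$, every square submatrix of $(\cos(2\pi xy/p))_{0\le x,y\le(p-1)/2}$ is nonsingular.

Let $g_1,\dots,g_m\in\{1,\dots,(p-1)/2\}$ be the generators, and put $g_0=0$. Define the symmetric bilinear map $H:\C^p\times\C^p\to\C^{p(m+1)}$ by
$$H(u,v)_{n,j}=\tfrac12\big(u(n)v(n+g_j)+u(n+g_j)v(n)\big).$$
For a real field $f=(f_1,\dots,f_d)$, the magnitudes carry the same information as $\Psi(f)=\sum_iH(f_i,f_i)$. Extend $\Psi$ to complex fields by the same formula. The image of its differential at $f$ is $\mathcal T_f=\sum_iH(f_i,\C^p)$. By the symmetry of $H$, this space has dimension at most $dp-\binom d2$ when $d\le p$.

Let $d\le m+1$. The following three conditions together define a Zariski open set of complex fields:
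\begin{itemize}
\item[(a)] $\dim\mathcal T_f=dp-\binom d2$;
\item[(b)] the vectors $H(f_i,f_k)$, $i\le k$, are linearly independent;
\item[(c)] $\{u:H(u,\C^p)\subset\mathcal T_f\}=\spn\{f_1,\dots,f_d\}$.
\end{itemize}
We show that this set is nonempty. Put $\zeta=e^{2\pi i/p}$ and $\chi_\lambda(n)=\zeta^{\lambda n}$. If $\lambda+\mu=2t$ in $\Z/p\Z$, then
$$H(\chi_\lambda,\chi_\mu)_{n,j}=\zeta^{2tn+tg_j}\cos\big(2\pi(\lambda-t)g_j/p\big).$$
Unordered pairs $\{\lambda,\mu\}$, with $\lambda=\mu$ allowed, give vectors in different eigenspaces of the cyclic shift when their sums differ. By the cited theorem, any $m+1$ or fewer distinct pairs with the same sum give independent vectors.

Let $f$ have the components $\chi_\lambda$, $\lambda\in\Lambda=\{0,\dots,d-1\}$. There are $dp-\binom d2$ pairs meeting $\Lambda$, and at most $d\le m+1$ of them have any given sum. This proves (a) and (b).

The left side of (c) is shift-invariant, so it is spanned by characters. Let $\mu\notin\Lambda$, and put $\nu=d-1-\mu$. Then $\nu\notin\Lambda$. Exactly $\lceil d/2\rceil\le m$ pairs with sum $d-1$ meet $\Lambda$, and $\{\mu,\nu\}$ is not one of them. So $H(\chi_\mu,\chi_\nu)\notin\mathcal T_f$, which proves (c).

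A generic real field $f$ therefore satisfies (a)--(c). In addition, $\Psi(f)$ is a smooth point of the Zariski closure of the image of $\Psi$, with tangent space $\mathcal T_f$. If $f'$ is real and $\Psi(f')=\Psi(f)$, then $\mathcal T_{f'}\subset\mathcal T_f$. By (c), $f'=Uf$ for a real matrix $U$. By (b), $U^TU$ is the identity.

Finally, let $d\ge m+2$ and $p>\binom{m+2}2$. The map from a real field to its Gram matrix has generic rank at least $(m+2)p-\binom{m+2}2>(m+1)p$. This exceeds the rank of $\Psi$. So the Gram matrix is not constant on the fibre of $\Psi$ through a generic field.
\end{proof}

\end{document}
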